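# On the superlinear convergence of the multi-marginal Sinkhorn algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a bounded cost and $N\ge3$ marginals, the duality gap $\Delta_t$ after $t$ sweeps of the Sinkhorn algorithm is known to decay at least linearly. We ask which faster rates are possible. We show that either $\Delta_t$ is of exact order $t^{2k}\rho^{2t}$ for some integer $k\geq 0$ and some $\rho\in(0,1)$, or it is eventually smaller than $(t!)^{-N/(N-1)}$. The exponent is optimal. More precisely, a positive sequence whose ratios $\gamma_{t+1}/\gamma_t$ decrease to $0$ is the order of $\Delta_t$ for some bounded cost if and only if $\sum_t(\gamma_{t+1}/\gamma_t)^{1-1/N}<\infty$. We also show that, unlike matrix scaling, the scaling of positive tensors of suitable size can terminate after any prescribed number of sweeps.

**Keywords:** multi-marginal entropic optimal transport, Sinkhorn algorithm, superlinear convergence, finite termination, Schatten classes.

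**MS Classification:** 45G15, 49M05, 47B10.

## 1 Introduction

Much is known about how slow the Sinkhorn algorithm can be. For positive matrices, linear convergence follows from contraction in the Hilbert metric, see Franklin and Lorenz [7]. Much better two-marginal constants, under structural assumptions, are due to Chizat, Delalande and Vaškevičius [3]. Zero entries may slow the algorithm down to $O(1/t)$, see Wang [14]. For $N$ marginals and a bounded cost, convergence was proved by Di Marino and Gerolin [5], and linear convergence on arbitrary probability spaces by Carlier [2]. See also Friedland [8] for tensors, and Eckstein and Lakhal [6] for more general constraints.

Less is known about how fast it can be. For matrices, the asymptotic linear rate is described by an eigenvalue of the linearized iteration, see Soules [13], Knight [11], and Qu, Galichon, Gao and Ugander [12]. Such a description says nothing about orbits which beat every linear rate. The closest result we know is due to Cohen and Nathanson [4]: if the scaling of a matrix terminates, it does so within two scalings, that is, within one sweep. As far as we know, the possible superlinear rates have not been studied.

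We address this question in the setting of [2], with $N\geq3$. Superlinear convergence does occur, but a whole range of rates is forbidden, and this range depends on $N$. If $\gamma_{t+1}/\gamma_t$ decreases to $0$, then the duality gap is of order $\gamma_t$ for some problem with bounded cost if and only if

$$\sum_t\Big(\frac{\gamma_{t+1}}{\gamma_t}\Big)^{1-\frac1N}<\infty. \tag{1.1}$$

For instance, the rate $1/t!$ never occurs, and the rate $(t!)^{-3/2}$ occurs with four marginals but not with three.

Necessity of (1.1) follows from a dichotomy valid for every orbit (Theorem 3.3). It starts from the fact, used in [2] to obtain compactness, that the updates involve Hilbert–Schmidt operators. The exponent arises because $N-1$ linearized sweeps always contain at least $N$ such factors.

For sufficiency (Theorem 4.3), we prescribe the iterates and write down a kernel which generates them exactly. The resulting costs are continuous and arbitrarily small. The same formula shows that the theorem of Cohen and Nathanson fails for tensors (Theorem 4.4).

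Section 5 discusses the role of the starting point. Under a trace class assumption, convergence is superlinear from every starting point if the optimal plan has pairwise independent coordinates, and only from a nowhere dense set otherwise.

Several of our tools are classical. Generating functions are a standard way to treat perturbed linear recurrences, see Agarwal and Pituk [1]. Resolvent bounds by Fredholm determinants go back to Carleman, see [9]. The use of convex phases to build bounded trigonometric series goes back to Hardy, Littlewood and Salem, see [15, Chapter V].

## 2 The Sinkhorn algorithm and its linearization

Throughout, $N\ge3$. Let $(X_i,\mathcal F_i,m_i)$, $i=1,\dots,N$, be probability spaces, let $(X,m)$ be their product, and let $m_{-i}:=\otimes_{j\ne i}m_j$. Functions on $X_i$ are also viewed as functions on $X$. We write $f^\diamond:=f-\int f\,dm$, and $L^p_\diamond(m_i)$ for the zero-mean functions of $L^p(m_i)$. Given $c\in L^\infty(m)$, set $K:=e^{-c}$ and

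$$F(\varphi):=-\sum_{i=1}^N\int\varphi_i\,dm_i+\int Ke^{\varphi_1+\dots+\varphi_N}dm,\qquad \varphi\in E:=\prod_{i=1}^{N-1}L^\infty_\diamond(m_i)\times L^\infty(m_N).$$

Starting from $\varphi^0\in E$, a *sweep* $\varphi^{t-1}\mapsto\varphi^t$ of the Sinkhorn algorithm minimizes $F$ successively in $\varphi_1,\dots,\varphi_N$. It is convenient to number the individual updates. For $s=N(t-1)+i$ with $1\le i\le N$, put $[s]:=i$ and $f_s:=\varphi_i^t$. Then

$$f_s=-\log\int Ke^{f_{s-1}+\dots+f_{s-N+1}}\,dm_{-[s]}+\lambda_s,\qquad s\ge1, \tag{2.1}$$

where $\lambda_s=0$ if $[s]=N$, and otherwise $\lambda_s$ is the constant which centers $f_s$.

We use the following facts from [2, Lemma 3.1 and Theorem 3.3]. The functional $F$ has a unique minimizer $\overline\varphi$ in $E$. It is characterized by the property that

$$\overline Q:=\overline Km,\qquad \overline K:=Ke^{\overline\varphi_1+\dots+\overline\varphi_N},$$

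has marginals $m_1,\dots,m_N$. The iterates are bounded in $L^\infty$. The gap

$$\Delta_t:=F(\varphi^t)-F(\overline\varphi)$$

is nonincreasing and is $O(\theta^t)$ for some $\theta<1$.

We call the convergence *superlinear* if $\Delta_t^{1/t}\to0$. Note that $\Delta_t$ is unchanged by the substitution

$$(c,\varphi^0)\ \longmapsto\ (c-\varphi_1^0-\dots-\varphi_N^0,\ 0). \tag{2.2}$$

Below, $C$ denotes constants independent of $s$ and $t$. We write $a_t\asymp b_t$ if $C^{-1}b_t\le a_t\le Cb_t$ for large $t$.

For $i\ne j$, define

$$A_{ij}:L^2_\diamond(m_j)\to L^2_\diamond(m_i),\qquad A_{ij}f:=\int\overline Kf\,dm_{-i}.$$

This operator has a bounded kernel, so it is Hilbert–Schmidt and maps $L^2$ boundedly into $L^\infty$. Moreover $A_{ij}^*=A_{ji}$.

Since a sweep does not use the previous value of $\varphi_1$, we take as state space the complexification $H$ of $\prod_{i=2}^NL^2_\diamond(m_i)$. The errors are

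$$\psi_s:=(f_s-\overline\varphi_{[s]})^\diamond,\qquad v_t:=(\psi_{N(t-1)+2},\dots,\psi_{Nt})\in H.$$

The linearized sweep is the operator $T:(\xi_{2-N},\dots,\xi_0)\mapsto(\xi_2,\dots,\xi_N)$ on $H$ defined by

$$\xi_s=-\sum_{l=1}^{N-1}A_{[s][s-l]}\,\xi_{s-l},\qquad s\ge1. \tag{2.3}$$

**Lemma 2.1.** *For every $t\geq0$,*

$$\|v_{t+1}\|\le C\|v_t\|,\qquad\|v_{t+1}-Tv_t\|\le C\|v_t\|^2, \tag{2.4}$$

$$C^{-1}\|v_{t+1}\|^2\le\Delta_{t+1}\le C\|v_t\|^2. \tag{2.5}$$

*Proof.* Put $\chi_s:=\psi_{s-1}+\dots+\psi_{s-N+1}$. This is an orthogonal sum in $L^2(m)$, and it is bounded in $L^\infty$ uniformly in $s$. By (2.1),

$$\psi_s=-(\log G_s)^\diamond,\qquad G_s:=\int\overline Ke^{\chi_s}dm_{-[s]}.$$

Since $\overline K$ is bounded and $\int\overline K\,dm_{-[s]}=1$, the functions $G_s$ are uniformly bounded away from $0$ and $\infty$, and in $L^\infty$ we have

$$G_s=1+\sum_{l=1}^{N-1}A_{[s][s-l]}\psi_{s-l}+O(\|\chi_s\|_2^2)=1+O(\|\chi_s\|_2).$$

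Therefore

$$\|\psi_s\|_\infty\le C\|\chi_s\|_2,\qquad\Big\|\psi_s+\sum_{l=1}^{N-1}A_{[s][s-l]}\psi_{s-l}\Big\|_\infty\le C\|\chi_s\|_2^2. \tag{2.6}$$

Using this successively for $s=Nt+1,\dots,Nt+N$, we obtain $\|\psi_s\|_\infty\le C\|v_t\|$ for these $s$, as well as (2.4).

For $t\ge1$, let $\Psi_t:=\psi_{N(t-1)+1}+\dots+\psi_{Nt}$. After a sweep, $Ke^{\varphi_1^t+\dots+\varphi_N^t}m$ has mass one. Hence $\Delta_t=-\sum_i\int(\varphi_i^t-\overline\varphi_i)dm_i$, and this measure equals $e^{\Psi_t-\Delta_t}\overline Q$. It follows that

$$\Delta_t=\log\int e^{\Psi_t}d\overline Q. \tag{2.7}$$

The functions $\Psi_t$ are uniformly bounded and centered under $\overline Q$, and $\overline K$ is bounded away from $0$ and $\infty$. So $\Delta_t$ lies between two positive constant multiples of $\|\Psi_t\|^2_{L^2(m)}=\sum_{i=1}^N\|\psi_{N(t-1)+i}\|_2^2$, which gives (2.5). □

## 3 Linear or factorial convergence

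For $p>0$, let $\mathfrak S_p$ be the ideal of compact operators whose singular values are $p$-summable. Recall that a product of $N$ Hilbert–Schmidt operators belongs to $\mathfrak S_{2/N}$.

**Lemma 3.1.** *The operator $T$ is compact and $T^{N-1}\in\mathfrak S_{2/N}$.*

*Proof.* Each use of (2.3) lowers the index by at most $N-1$. So for $s\geq1$, $\xi_s$ is a finite signed sum of products of at least $s/(N-1)$ operators $A_{ij}$, applied to the initial components. In particular, $T$ is compact. The components produced by $T^{N-1}$ have indices

$$s\ge N(N-2)+2=(N-1)^2+1,$$

so all the corresponding products have at least $N$ factors. □

The next lemma turns this into a decay estimate for nonlinear orbits. The operator $S$ is allowed to have nonzero eigenvalues.

**Lemma 3.2.** *Let $0<p<1$, let $S\in\mathfrak S_p$ act on $H$, and let $(y_n)_{n\ge1}$ satisfy*

$$\|y_{n+1}-Sy_n\|\le C\|y_n\|^2,\qquad \|y_n\|^{1/n}\to0.$$

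*Then $\omega_n:=\sup_{k\ge n}\|y_k\|^{1/k}$ satisfies $\sum_n\omega_n^p<\infty$.*

*Proof.* The function $Y(z):=\sum_{n\geq1} y_nz^n$ is entire, and

$$(I-zS)Y(z)=G(z):=zy_1+\sum_{n\ge1}(y_{n+1}-Sy_n)z^{n+1}.$$

Let $M(r):=\max_{|z|=r}\log^+\|Y(z)\|$. Parseval's identity gives $\sum\|y_n\|^2r^n\le e^{2M(\sqrt r)}$, so that

$$\log^+\|G(z)\|\le2M(\sqrt r)+\log r+C,\qquad |z|=r\ge1.$$

Let $\sigma_k$ be the singular values of $S$, and set $P(r):=\sum_k\log(1+r\sigma_k)$ and $D(z):=\det(I-zS)$. For $|z|=r$, we have the classical bounds

$$|D(z)|\le e^{P(r)},\qquad\|(I-zS)^{-1}\|\le \frac{e^{P(r)}}{|D(z)|}\quad\text{if }D(z)\ne0,$$

see [9, Section IV.1 and Theorem V.5.1]. Hence

$$\log^+\|Y(z)\|\le P(r)-\log|D(z)|+\log^+\|G(z)\|.$$

Since $D(0)=1$, the mean of $\log|D|$ on the circle $|z|=r$ is nonnegative. The function $\log^+\|Y\|$ is nonnegative and subharmonic, so by the Poisson inequality $M(r/2)$ is at most three times its mean on this circle. Thus

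$$M(r/2)\le3P(r)+6M(\sqrt r)+3\log r+C,\qquad r\geq 1. \tag{3.1}$$

As $0<p<1$, we have $\int_0^\infty P(r)r^{-1-p}dr=C_p\sum_k\sigma_k^p<\infty$. Integrate (3.1) against $r^{-1-p}dr$ over $[4,b]$. Changing variables and using $\sqrt b\le b/2$, we get

$$\int_2^{b/2}M(u)\,u^{-1-p}\,(2^{-p}-12u^{-p})\,du\le C\qquad\text{for all }b\ge4.$$

The last factor exceeds $1/4$ for large $u$, so $\int_2^\infty M(r)r^{-1-p}dr<\infty$.

If $\omega_n>e/r$, Cauchy's inequality gives $e^k<\|y_k\|r^k\le e^{M(r)}$ for some $k\ge n$, whence $n\le M(r)$. Therefore $\#\{n:\omega_n>e/r\}\le M(r)$. Integrating against $r^{-1-p}dr$ over $[2,\infty)$ yields $\sum_n\min(1/2,\omega_n/e)^p<\infty$, which proves the claim. □

**Theorem 3.3.** *Let $N\ge3$, $c\in L^\infty(m)$ and $\varphi^0\in E$. Exactly one of the following holds.*

*(i) There are an integer $k\ge0$ and an eigenvalue of $T$ of modulus $\rho\in(0,1)$ such that $\Delta_t\asymp t^{2k}\rho^{2t}$.*

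*(ii) The convergence is superlinear, and*

$$\sum_{t\ge1}\big(\Delta_t^{1/t}\big)^{1-\frac1N}<\infty,\qquad\Delta_t^{1/t}=o\big(t^{-\frac N{N-1}}\big). \tag{3.2}$$

*In case (ii), for every $\varepsilon>0$ one has $\Delta_t\le\varepsilon^t\,(t!)^{-N/(N-1)}$ for large $t$.*

*Proof.* Let $R$ be the radius of convergence of $V(z):=\sum_{t\geq0} v_tz^t$. By (2.5) and linear convergence, $R>1$.

Assume first that $R<\infty$. By (2.4), the right-hand side of

$$(I-zT)V(z)=v_0+\sum_{t\ge0}(v_{t+1}-Tv_t)z^{t+1}$$

is holomorphic for $|z|<R^2$. Since $T$ is compact, $(I-zT)^{-1}$ is meromorphic on $\mathbb C$, with poles at the reciprocals of the nonzero eigenvalues. So $V$ extends meromorphically to $|z|<R^2$. It has finitely many poles on $|z|=R$, and at least one.

Let $k+1$ be the highest order of these poles, let $R/\zeta_1,\dots,R/\zeta_J$ be those of that order, and set $\rho:=1/R$. Subtracting the principal parts at all poles on $|z|=R$, we find

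$$v_t=t^k\rho^t\Big(\sum_{j=1}^J\zeta_j^tb_j+o(1)\Big),\qquad b_j\in H\setminus\{0\}.$$

The $\zeta_j$ are distinct and of modulus one. Inverting their Vandermonde matrix gives

$$\max_{0\le l<J}\Big\|\sum_j\zeta_j^{t+l}b_j\Big\|\ge C^{-1}\qquad\text{for all }t.$$

Since $\|v_{t+l}\|\le C^l\|v_t\|$, we deduce that $\|v_t\|\asymp t^k\rho^t$. Then (i) follows from (2.5).

Assume now that $R=\infty$. By (2.4) and Lemma 3.1, we can apply Lemma 3.2 with

$$y_n:=v_{(N-1)(n-1)},\qquad S:=T^{N-1},\qquad p:=2/N.$$

Given $t\geq1$, let $n:=\lceil t/(N-1)\rceil$. Then $\Delta_t\le\Delta_{(N-1)(n-1)+1}\le C\|y_n\|^2$. As soon as $\Delta_t\le1$, this gives

$$\Delta_t^{\frac{N-1}{Nt}}\le\Delta_t^{\frac1{Nn}}\le C\omega_n^p.$$

The sequence $\omega_n^p$ is summable and nonincreasing, hence $o(1/n)$. This proves (3.2). The last assertion follows from $t!\le t^t$. □

**Remark 3.4.** If all the $A_{ij}$ belong to $\mathfrak S_r$ with $0<r\le2$, the same proof works with $p=r/N$. In case (ii), it gives $\Delta_t^{1/t}=o(t^{-2N/(r(N-1))})$. On finite spaces, superlinear convergence is therefore faster than every power of $1/t!$.

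## 4 Prescribed superlinear rates

We now choose the iterates first and look for a kernel which produces them. Fix $n\in\{1,2,\dots\}\cup\{\infty\}$. For each integer $s$ with $2-N\le s\le n$, suppose we are given a function $g_s$ on $X_{[s]}$ and a number $\delta_s>0$ such that:

- $\int g_s\,dm=0$, $\int g_s^2\,dm=1$ and $|g_s|\le2$;
- $g_s$ and $g_q$ are independent under $m$ whenever $s\ne q$;
- $\delta_{2-N}\le1/4$ and $\delta_{s+1}\le\delta_s/2$.

Put $u_s:=\delta_sg_s$ and $g_s^*:=g_s/\delta_s$. For $s>n$, put $u_s:=0$ and $\delta_s:=0$. For $s\ge1$, define

$$Z_s:=\prod_{q\ge s}\int\frac{dm}{1+u_q},\qquad\beta_s:=\sum_{j\ge0}\big(Z_{s+j(N-2)}-Z_{s+j(N-2)+1}\big),$$

and, if $s\le n$,

$$h_s:=\frac{Z_{s+1}}{1+u_s}-Z_s+(Z_s-Z_{s+1})g_s^*.$$

Since $\int(1+u_s)^{-1}dm=1+\delta_s^2+O(\delta_s^3)$, we have $Z_s=1+O(\delta_s^2)$ and $Z_s-Z_{s+1}=\delta_s^2+O(\delta_s^3)$. Hence, with absolute constants,

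$$\|h_s\|_\infty=O(\delta_s^2),\qquad\beta_s=\beta_s^0+O(\delta_s^3),\quad\text{where }\beta_s^0:=\sum_{j\ge0}\delta_{s+j(N-2)}^2\le2\delta_s^2. \tag{4.1}$$

By telescoping,

$$\beta_s-\beta_{s+N-2}=Z_s-Z_{s+1},\qquad1+\beta_s+\dots+\beta_{s+N-3}=Z_s. \tag{4.2}$$

Our kernel is

$$K:=1+\sum_{r=1}^nK_r,\qquad K_r:=g^*_{r-N+1}\Big(\beta_r\big(g^*_{r-N+2}-g_r^*\big)+h_r\Big). \tag{4.3}$$

The step $N-2$ in these formulas is the reason why at least three marginals are needed.

**Lemma 4.1.** *Assume that the series (4.3) converges uniformly and that $\|K-1\|_\infty<1$. Take $c:=-\log K$, $\varphi_1^0:=0$ and $\varphi_i^0:=(\log(1+u_{i-N}))^\diamond$ for $i\ge2$. Then $\overline\varphi=0$ and $\psi_s=(\log(1+u_s))^\diamond$ for all $s\ge2-N$. Moreover,*

$$\Delta_t=\log Z_{Nt+1}-\sum_{s=N(t-1)+1}^{Nt}\int\log(1+u_s)\,dm,\qquad t\ge1. \tag{4.4}$$

*Proof.* From $Z_s=Z_{s+1}\int(1+u_s)^{-1}dm$, we get $\int h_s\,dm=0$ and $\int h_su_s\,dm=0$. Since $h_s$ is a function of $g_s$, independence also gives $\int h_su_q\,dm=0$ for $q\ne s$.

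Each $K_r$ is thus a sum of products of two centered functions of different variables. So $Km$ has marginals $m_1,\dots,m_N$, and $\overline\varphi=0$.

Fix $s\ge1$ and let $W:=\{s-N+1,\dots,s-1\}$. Denote by $\mathbb E$ integration against the product probability measure $\prod_{q\in W}(1+u_q)\,m_{-[s]}$. We claim that

$$\mathbb EK=\frac{Z_{s+1}}{1+u_s}. \tag{4.5}$$

If $[q]\ne[s]$, then $\mathbb Eg_q^*=\mathbf 1_W(q)$ and $\mathbb Eh_q=0$. Looking at the first factor of $K_r$, we see that $\mathbb EK_r=0$ unless $[r-N+1]=[s]$ or $s\le r\le s+N-2$.

In the first case,

$$\mathbb EK_r=\beta_r\,g^*_{r-N+1}\big(\mathbf 1_W(r-N+2)-\mathbf 1_W(r)\big)=0,$$

because both indicators equal $1$ if $r=s-1$, and both vanish otherwise. In the second case,

$$\mathbb EK_r=\begin{cases}\beta_s(1-g_s^*)+h_s&\text{if }r=s,\\ \beta_r&\text{if }s<r<s+N-2,\\ \beta_{s+N-2}\,g_s^*&\text{if }r=s+N-2.\end{cases}$$

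If $s>n$, none of these terms is present and both sides of (4.5) equal $1$. If $s\le n$, we sum them, noting that $\beta_r=0$ for $r>n$. By (4.2),

$$\mathbb EK=Z_s-(Z_s-Z_{s+1})g_s^*+h_s,$$

which is (4.5).

By (2.1), (4.5) and induction, $f_s-\log(1+u_s)$ is constant for every $s\geq 2-N$. Finally, (4.5) with $s=Nt$ gives

$$\int K\prod_{q=N(t-1)+1}^{Nt}(1+u_q)\,dm=Z_{Nt+1},$$

so (4.4) follows from (2.7). □

The size of $K_r$ is of order $\delta_r/\delta_{r-N+1}$. Under (1.1), these numbers will only be square summable, so we need cancellations in (4.3). Take $X_i=\mathbb T^2=(\mathbb R/\mathbb Z)^2$ with Lebesgue measure, and

$$g_q(x,y):=\sqrt2\cos2\pi(y+qx+\vartheta_q),\qquad(x,y)\in X_{[q]}. \tag{4.6}$$

For $q\ne q'$, the map $(x,y)\mapsto(y+qx,y+q'x)$ preserves Lebesgue measure. So the $g_q$ satisfy our assumptions, whatever the phases $\vartheta_q$.

We shall use two standard estimates for a sum $\sum_k\exp(2\pi\sqrt{-1}\,\Phi(k))$ over an interval of at most $n'$ integers, see [10, Theorems 2.1 and 2.2]:

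- (Kusmin–Landau) If $\Phi'$ is monotone and at distance at least $\lambda>0$ from $\mathbb Z$, the sum is $O(1/\lambda)$.
- (van der Corput) If $|\Phi''|\equiv\lambda>0$, the sum is $O(n'\lambda^{1/2}+\lambda^{-1/2})$.

**Lemma 4.2.** *Let $(a_q)_{q\ge2-N}$ be positive, nonincreasing and square summable. There are phases $\vartheta_q$ and a constant $C$ such that*

$$\Big\|\sum_{q\in I}b_q\,g_q\,g_{q+l}\Big\|_\infty\le C\max_{q\in I}\frac{b_q}{a_q}$$

*for every $l\in\{1,\dots,N-1\}$, every finite interval $I$ of indices, and every nonnegative nonincreasing sequence $(b_q)_{q\in I}$.*

*Proof.* We may assume that $\sum a_q^2=1$ and $b_q\le a_q$. For $j\ge0$, the set

$$I_j:=\{q:2^{-j-1}<a_q\le2^{-j}\}$$

is a finite, possibly empty, interval. Its cardinality $n_j$ satisfies $\sum_j n_j4^{-j}\le4$. Set

$$\ell_j:=n_j4^{-j}+2^{-j/2},\qquad\mu_j:=\ell_0+\dots+\ell_{j-1}+\frac{\ell_j}2,\qquad\sigma:=\frac1{32N^2}.$$

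Then $0\le\mu_j\le8$, and $|\mu_j-\mu_{j'}|\ge(\ell_j+\ell_{j'})/2$ for $j\neq j'$. For $q\in I_j$, define

$$\vartheta_q:=[q]\,\theta_j(q),\qquad\theta_j(q):=\sigma\mu_jq+\sigma^24^{-j}(q-\min I_j)^2.$$

The terms for which $q$ and $q+l$ lie in different intervals $I_j$ contribute at most $2N\sum_j2^{-j}$. We split the other terms according to $i:=[q]$. Write $q=Nk+i$ and $i':=[q+l]\ne i$, and turn each product of cosines into a sum. It then suffices to bound $\sum_j|\Sigma_j|$, uniformly in $\xi\in\mathbb R$ and for both signs, where

$$\Sigma_j:=\sum_kb_{Nk+i}\exp\big(2\pi\sqrt{-1}\,\Phi_j(k)\big),$$

$$\Phi_j(k):=\xi k+i\,\theta_j(Nk+i)\pm i'\,\theta_j(Nk+i+l).$$

Here $k$ runs over the interval defined by $q\in I$ and $q,q+l\in I_j$.

Let $\nu:=N(i\pm i')$, so that $1\le|\nu|\le2N^2$. On the convex hull of the range of $k$,

$$|\Phi_j'-(\xi+\nu\sigma\mu_j)|\le4N^2\sigma^2n_j4^{-j}\le\frac{\sigma\ell_j}8,\qquad\Phi_j''=2N\nu\sigma^24^{-j}.$$

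The points $\xi+\nu\sigma\mu_j$ lie in an interval of length $1/2$. So their mutual distances modulo $1$ are at least $\sigma(\ell_j+\ell_{j'})/2$. Consequently, there is at most one $j$ such that

$$\operatorname{dist}(\xi+\nu\sigma\mu_j,\mathbb Z)<\sigma\ell_j/2.$$

For this $j$, van der Corput's estimate bounds the unweighted sums over subintervals by $C(n_j2^{-j}+2^j)\le C2^j$. For every other $j$, we have $\operatorname{dist}(\Phi_j',\mathbb Z)\ge\sigma2^{-j/2}/4$, and the Kusmin–Landau estimate bounds them by $C2^{j/2}$.

The weights in $\Sigma_j$ are nonincreasing and at most $2^{-j}$. Summation by parts therefore gives $\sum_j|\Sigma_j|\le C+C\sum_j2^{-j/2}$. □

**Theorem 4.3.** *Let $N\ge3$, and let $(\gamma_t)_{t\ge0}$ be a positive sequence such that $\kappa_t:=\gamma_{t+1}/\gamma_t$ is nonincreasing and tends to $0$. The following are equivalent.*

*(a) There are $N$ probability spaces, a bounded cost and a starting point for which $\Delta_t\asymp\gamma_t$.*

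*(b) $\sum_t\kappa_t^{1-1/N}<\infty$.*

*(c) For every $\varepsilon>0$, there is a continuous cost on $(\mathbb T^2)^N$ with $\|c\|_\infty\le\varepsilon$ such that, for Lebesgue marginals and $\varphi^0=0$, the ratio $\Delta_t/\gamma_t$ has a limit in $(0,\infty)$.*

*Proof.* Clearly (c) implies (a). If (a) holds, then $\Delta_t^{1/t}\to0$, so (3.2) holds. Since $\gamma_t\ge\gamma_0\kappa_t^t$, we obtain (b).

Assume (b). For $q\ge2-N$, put

$$\overline\epsilon_q:=\kappa_{\lceil q/N\rceil}^{1/(2N)},\qquad\overline a_q:=\overline\epsilon_q^{\,N-1}.$$

The sequence $\overline a_q$ is nonincreasing, and it is square summable by (b). For $k\geq1$, choose $\eta_k>0$ with $\sum_q\min(\overline a_q,\eta_k)^2\le2^{-k}$, and define $a_q>0$ by

$$a_q^2:=\sum_{k\geq1}\min(\overline a_q,\eta_k)^2.$$

Then $a_q$ is nonincreasing and square summable, and $\overline a_q/a_q\to0$. Let $g_q$ be given by (4.6), with the phases which Lemma 4.2 associates with $(a_q)$.

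For $0<\eta\le1/4$, take $n=\infty$ and

$$\delta_{2-N}:=\eta,\qquad\delta_{q+1}:=\min(\eta,\overline\epsilon_q)\,\delta_q.$$

By (4.1), writing $r=q+N-1$, we have in the uniform norm

$$K_r=b_q'\,g_qg_{q+1}-b_q\,g_qg_{q+N-1}+O(\delta_r),$$

where

$$b_q':=\frac{\beta^0_{q+N-1}}{\delta_q\delta_{q+1}},\qquad b_q:=\frac{\beta^0_{q+N-1}}{\delta_q\delta_{q+N-1}}.$$

For fixed $d\ge d'\ge0$, the ratio $\delta_{q+d}/\delta_{q+d'}$ is nonincreasing in $q$. Both $b_q$ and $b_q'$ are sums of products of such ratios, so they are nonincreasing too. Moreover,

$$b_q'\le b_q\le2\,\delta_{q+N-1}/\delta_q\le2\min(\eta^{N-1},\overline a_q).$$

Hence $b_q/a_q\to0$ as $q\to\infty$, and $\sup_qb_q/a_q\to0$ as $\eta\to0$. We also have $\sum_r\delta_r\le2\eta$. By Lemma 4.2, the series (4.3) converges uniformly to a continuous function $K$, and $\|K-1\|_\infty\to0$ as $\eta\to0$.

For small $\eta$, Lemma 4.1 thus applies. Since $\delta_{q+1}/\delta_q\to0$, formula (4.4) gives

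$$\Delta_t\sim\tfrac12\,\delta^2_{N(t-1)+1}.$$

For large $t$, we have $\delta^2_{Nt+1}/\delta^2_{N(t-1)+1}=\kappa_t$. So $\Delta_t/\gamma_t$ has a limit in $(0,\infty)$. The starting point of Lemma 4.1 is continuous and of size $O(\eta)$. Absorbing it into the cost by (2.2) proves (c). □

In particular, $(t!)^{-\alpha}$ with $\alpha>0$ is a possible order of the gap exactly when $\alpha>N/(N-1)$, so the exponent in Theorem 3.3 cannot be improved. Taking $n$ finite gives termination instead.

**Theorem 4.4.** *Let $N\ge3$, let $\tau\ge1$ be an integer, and let $\varepsilon>0$. There are finite sets $X_i$ with at most $2\tau$ points each, and a cost with $\|c\|_\infty\le\varepsilon$, such that for uniform marginals and $\varphi^0=0$,*

$$\Delta_\tau>0,\qquad\Delta_{\tau+1}=0.$$

*Proof.* Take $n:=N(\tau-1)+1$. Each residue class modulo $N$ then contains exactly $\tau$ of the indices $2-N,\dots,n$. Let $X_i:=\{-1,1\}^d$ with $\tau<2^d\le2\tau$. For the $g_s$ with $[s]=i$, choose distinct nontrivial characters of $X_i$; they are pairwise independent.

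Let $\delta_s:=\eta^{s+N-1}$ for $s\leq n$. By (4.1), $\|K_r\|_\infty=O(\eta^{N-1})$, so Lemma 4.1 applies for small $\eta$. By Jensen's inequality, $\log Z_s\geq0$ and $-\int\log(1+u_s)\,dm\geq0$, the latter being strict for $s\le n$. So (4.4) gives $\Delta_\tau>0=\Delta_{\tau+1}$. We conclude again by (2.2). □

## 5 Generic starting points

In the previous section, the cost and the starting point were chosen together. We now fix the cost. We say that $\overline Q$ is *pairwise independent* if its $(i,j)$ marginal is $m_i\otimes m_j$ for all $i\ne j$. Equivalently, all the $A_{ij}$ vanish.

The proof below combines a determinant argument, in the spirit of Kahan's lower bound for over-relaxation, with Koenigs' classical linearizing function.

**Proposition 5.1.** *If $\overline Q$ is pairwise independent, then $\Delta_{t+1}\le C\Delta_t^2$ for $t\geq1$, whatever the starting point.*

*Assume instead that $\overline Q$ is not pairwise independent and that the $A_{ij}$ are of trace class, as is the case on finite spaces. Then the spectral radius $\rho_*$ of $T$ lies in $(0,1)$. For an open dense set of $\varphi^0\in E$, case (i) of Theorem 3.3 holds with $\rho=\rho_*$.*

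*Proof.* If the $A_{ij}$ vanish, (2.6) gives $\|\Psi_{t+1}\|_\infty\le C\|v_t\|^2$. Hence $\Delta_{t+1}\le C\|v_t\|^4\le C\Delta_t^2$ by (2.7) and (2.5).

In the second case, consider on $\prod_{i=1}^NL^2_\diamond(m_i)$ the strictly lower triangular operator $L:=(A_{ij})_{i>j}\ne0$, and set

$$B:=I+L+L^*,\qquad \widehat T:=-(I+L)^{-1}L^*.$$

The operator $B$ is positive and invertible, since $\langle B\xi,\xi\rangle=\int|\xi_1+\dots+\xi_N|^2d\overline Q$. The first block column of $\widehat T$ vanishes and its lower right block is $T$. So $T$ and $\widehat T$ have the same nonzero eigenvalues. The identities

$$I-\widehat T=(I+L)^{-1}B,\qquad B-\widehat T^*B\widehat T=(I-\widehat T)^*(I-\widehat T)$$

show that $\rho_*<1$.

The eigenvalues $\alpha_k>-1$ of $L+L^*$ sum to zero and do not all vanish. Since $L$ is nilpotent,

$$\det(I-\widehat T)=\det B=\prod_k(1+\alpha_k)<1.$$

By Lidskii's theorem, $\widehat T$ has a nonzero eigenvalue, so $\rho_*>0$.

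The sweep $\mathcal S:v_t\mapsto v_{t+1}$ is real analytic on $H_\infty:=\prod_{i=2}^NL^\infty_\diamond(m_i)$, and its derivative at $0$ is $T$. Recall that $T$ maps $L^2$ boundedly into $L^\infty$. So if $\rho_*<r<\sqrt{\rho_*}$, we have $\|\mathcal S^tv\|_\infty\le Cr^t\|v\|_\infty$ on a complex neighbourhood of $0$.

Choose a nonzero continuous linear form $\ell$ on $H$ with $\ell\circ T=\lambda\ell$ and $|\lambda|=\rho_*$. We have $\ell(\mathcal Sv)=\lambda\ell(v)+O(\|v\|_\infty^2)$ and $r^2<|\lambda|$. Hence the limit

$$\Lambda(v):=\lim_{t\to\infty}\lambda^{-t}\ell(\mathcal S^tv)=\ell(v)+O(\|v\|_\infty^2)$$

exists and is holomorphic near $0$.

By (2.6), every real orbit tends to $0$ in $H_\infty$. The relation $\Lambda=\lambda^{-t}\Lambda\circ\mathcal S^t$ then shows that $\Lambda$ is defined and real analytic on all of $H_\infty$. It is not identically zero, because $H_\infty$ spans a dense subspace of $H$. So $\Lambda(v_0)\ne0$ for an open dense set of $\varphi^0$. For these starting points, $\|v_t\|\ge C^{-1}\rho_*^t$ for large $t$, and Theorem 3.3 together with (2.5) concludes the proof. □

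**Remark 5.2.** The trace class assumption was used only to prove that $\rho_*>0$. We do not know whether it can be removed.
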